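\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{\huge A Short Proof that MOTS Is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MOTS is a version of Thompson sampling in which every Gaussian sample is clipped at an upper confidence bound. Jin, Xu, Shi, Xiao and Gu proved that its regret on $K$ subGaussian arms over $T$ steps is $O(\sqrt{KT})$, apart from the cost of trying each arm once. We give a short, self-contained proof of their theorem. We condition on all the rewards, fix a single level below every clipping threshold of the best arm, and charge the amount by which the winning sample misses that level to the pulls of the best arm. The main technical lemma of the original proof is then replaced by one tail integral, and the arms are never separated according to their gaps. The argument needs no inflation of the sampling variance. As a by-product, MOTS with the ordinary Gaussian variance is both minimax and asymptotically optimal, which answers a question of Jin et al.
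\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, an agent faces $K$ arms for $T$ time steps. At step $t$ it chooses an arm $A_t$ and receives a reward $r_t$, drawn independently from a $1$-subGaussian distribution attached to that arm. The means $\mu_1,\ldots,\mu_K$ are unknown, and the agent is judged by its regret
\begin{equation*}
R_\mu(T)=T\max_i\mu_i-\EE\bigg[\sum_{t=1}^T r_t\bigg]=\EE\bigg[\sum_{t=1}^T\Big(\max_i\mu_i-\mu_{A_t}\Big)\bigg].
\end{equation*}
Every strategy has worst-case regret $\Omega(\sqrt{KT})$ \citep{auer2002}, and one that attains this order is called \emph{minimax optimal}. A strategy that attains the logarithmic lower bound of \citet{lai1985} on each fixed instance, with the right constant, is called \emph{asymptotically optimal}.

Thompson sampling (TS) \citep{thompson1933} with Gaussian priors misses the minimax rate by a factor $\sqrt{\log K}$ \citep{agrawal2017}. \citet{jin2021} removed this factor with the algorithm MOTS, which inflates the sampling variance by a factor $1/\rho>1$ and clips each sample. Their proof counts the pulls of each suboptimal arm. This leads to the sum, over all sample sizes of the best arm, of the expected odds that its sample falls more than $\epsilon$ below its mean. The hardest step is to show that this sum is $O(1/\epsilon^2)$. It takes separate arguments for small and large sample sizes, and it produces a constant of order $\exp(40/(1-\rho)^2)$.

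\medskip
\noindent\textbf{Main Contributions.} We prove the minimax theorem of \citet[Theorem 1]{jin2021} in full, without this estimate. The idea is to measure \emph{how far} the winning sample falls below a level, rather than \emph{how often}. After $s$ pulls of the best arm this shortfall has scale $1/\sqrt s$, and $\sum_{s\le T}1/\sqrt s\le2\sqrt T$ is already small enough. So we need no margin $\epsilon$, no decay of the odds in $s$, and no case analysis. The only outside result used is Doob's maximal inequality. Table~\ref{tab:compare} compares the two proofs.

The shorter argument also proves more, since our bound holds for all $\rho\in(0,1]$. With a separate short argument, this shows that MOTS with $\rho=1$ is minimax and asymptotically optimal at once.

\medskip
\noindent\textbf{Notations.} We call $X$ $1$-subGaussian if $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2/2}$ for every real $\lambda$. We assume $T\ge K\ge2$, label the arms so that $\mu_1$ is the largest mean, and put $\Delta_i=\mu_1-\mu_i$. The number of pulls of arm $i$ in the first $t$ steps is $T_i(t)$. We write $x_+=\max\{x,0\}$, $\log^+x=(\log x)_+$, and $\varphi$ for the standard normal density. Throughout,
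\[
n=T/K,\qquad L_s=\log^+(n/s).
\]
Results of \citet{jin2021} are numbered as in the arXiv version.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs of minimax optimality.}\label{tab:compare}
\begin{tabular}{p{0.21\textwidth}p{0.40\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet{jin2021} & This paper\\
\midrule
Decomposition & Arm by arm, comparing each gap with a random and a fixed threshold & Three terms, with no reference to gaps\\[2pt]
Clipping of arm 1 & Peeling bound (their Lemma 1, cited) & The same bound, with proof (Lemma~\ref{lem:level})\\[2pt]
Low samples of arm 1 & Bound on pulls (their Lemma 3, cited), used for each arm & One comparison for all arms, with proof (Lemma~\ref{lem:charge})\\[2pt]
Inverse probability of a high sample & Their Lemma 4: two ranges of $s$, geometric variables, maxima of repeated samples, an auxiliary exponent & A Gaussian tail bound (Lemma~\ref{lem:h}) and the integral \eqref{eq:key}\\[2pt]
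High samples & Their Lemma 2, then maximization over the gaps & Two direct sums\\
\midrule
Dependence on $\rho$ & $\exp(40/(1-\rho)^2)$ for $\rho\in(1/2,1)$ & $\rho^{-1/2}$ for $\rho\in(0,1]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The clipping threshold of MOTS is the index of MOSS \citep{audibert2009}, and two of our three terms are treated as in known analyses of that index. Adding and subtracting the index of the played arm is the approach of \citet{russo2014} and \citet{bubeck2013} to the Bayesian regret of TS, and of \citet{garivier2022} to MOSS. Our bound on the term $I_3$ follows the last two papers. The smallest index of the best arm is used by \citet[Chapter 9]{lattimore2020} and by \citet{jin2021}. Our Lemma~\ref{lem:level} is Lemma 9.3 of \citet{lattimore2020} with a slightly larger constant, and we include the standard peeling proof.

In the frequentist analysis of TS, comparing the probability of a bad step with the probability of pulling the best arm is due to \citet{agrawal2013,agrawal2017}. Lemma~\ref{lem:charge} is a weighted form of their comparison. In linear bandits, an expected shortfall is divided by a probability of optimism in a similar way \citep{abeille2017,janz2023}. \citet{jin2022} showed that variance inflation can be avoided by truncating the lower deviations of the best arm, and obtained $O(\sqrt{KT\log K})$ for unclipped Gaussian TS. Our estimate \eqref{eq:key} uses the same effect. What we add is the weighted comparison at a single random level, for all arms together. This level both removes the clipping and supplies the truncation.

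\citet{karbasi2021} extended MOTS to batches, again for $\rho\in(1/2,1)$. Other minimax optimal variants of TS replace clipping by greedy steps \citep{jin2022,jin2023}, so their guarantees concern different algorithms. We know of no earlier simplification of the proof for MOTS, and of no earlier minimax bound for it at $\rho=1$.

\section{The MOTS Algorithm}
\subsection{Rewards and samples}
We use the usual model in which rewards are drawn in advance \citep[Section 4.6]{lattimore2020}. The \emph{reward table} is an array $(X_{is})$ of independent variables, where $X_{is}$ has the distribution of arm $i$ and is paid at the $s$-th pull of that arm. Let $\hat\mu_{is}=(X_{i1}+\cdots+X_{is})/s$. The algorithm's own randomness consists of independent standard normal variables $Z_i(t)$, independent of the table.

\subsection{Sampling with clipping}
MOTS has two parameters, $\alpha$ and $\rho$. It begins by pulling every arm once. At each step $t>K$ it computes, for every arm $i$ and with $s=T_i(t-1)$,
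\begin{equation}\label{eq:theta}
\theta_i(t)=\min\bigg\{\hat\mu_{is}+\frac{Z_i(t)}{\sqrt{\rho s}},\ \tau_{is}\bigg\},
\qquad\text{where}\quad \tau_{is}=\hat\mu_{is}+\sqrt{\frac{\alpha L_s}{s}}.
\end{equation}
It then pulls an arm $A_t$ with the largest $\theta_i(t)$. The rule for breaking ties plays no role below.

\section{Regret Bounds for MOTS}
\begin{theorem}[Minimax optimality]\label{thm:minimax}
Let the rewards be $1$-subGaussian, and let $\rho\in(0,1]$ and $\alpha\ge4$. Then MOTS satisfies
\[
R_\mu(T)\le\big(11+\sqrt{2\pi\alpha}\big)\sqrt{KT}+617\sqrt{T/\rho}+\sum_{i=2}^K\Delta_i .
\]
\end{theorem}
For fixed $\rho\in(1/2,1)$ and $\alpha\ge4$ this gives $R_\mu(T)=O(\sqrt{KT}+\sum_i\Delta_i)$, which is Theorem 1 of \citet{jin2021}. We have not optimized the constants.

The next result is a supplement and is not used in the proof of Theorem~\ref{thm:minimax}. It extends the upper bound in Theorem 2 of \citet{jin2021} to $\rho=1$.

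\begin{theorem}[Asymptotic regret]\label{thm:asym}
Under the assumptions of Theorem~\ref{thm:minimax}, with the arms, $\rho$ and $\alpha$ fixed,
\[
\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i:\Delta_i>0}\frac{2}{\rho\Delta_i}.
\]
\end{theorem}

\begin{remark}
At $\rho=1$ this matches the lower bound of \citet{lai1985} for Gaussian rewards of unit variance. Hence clipped Gaussian samples achieve both kinds of optimality together, as asked in the conclusion of \citet{jin2021}. There is no conflict with their Lemma 5, which shows only that their decomposition loses a factor $\sqrt{\log T}$ at $\rho=1$.
\end{remark}

\section{Proof of Minimax Optimality}\label{sec:proof}
This section and the three short proofs in Appendix~\ref{app:lemmas} form the whole argument. We use one concentration inequality. If $S_1,S_2,\ldots$ are the partial sums of independent, centered, $1$-subGaussian variables, then
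\begin{equation}\label{eq:doob}
\PP\Big(\max_{s\le u}S_s\ge a\Big)\le e^{-a^2/(2u)}\qquad(a>0,\ u=1,2,\ldots).
\end{equation}
This is Doob's inequality $\PP(\max_{s\le u}M_s\ge c)\le\EE M_u/c$ for the nonnegative submartingale $M_s=e^{aS_s/u}$. In particular, each of $\pm(\hat\mu_{is}-\mu_i)$ exceeds $x>0$ with probability at most $e^{-sx^2/2}$.

Define the level
\begin{equation}\label{eq:level}
\ell=\min\Big\{\mu_1,\ \min_{1\le s\le T}\big(\hat\mu_{1s}+2\sqrt{L_s/s}\big)\Big\}.
\end{equation}
It depends only on the reward table, and $\ell\le\tau_{1s}$ for all $s\le T$ because $\alpha\ge4$. The first lemma says that $\ell$ is close to $\mu_1$.

\begin{lemma}\label{lem:level}
For every $x>0$, we have $\PP(\mu_1-\ell>x)\le16/(nx^2)$.
\end{lemma}

The second lemma charges the shortfall of the winning sample to the pulls of arm~1. The price of a pull is expressed through the function
\[
h(z)=\frac{\EE(z-Z)_+}{\PP(Z\ge z)},\qquad Z\sim\mathcal N(0,1),
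\]
which the third lemma bounds.

\begin{lemma}\label{lem:charge}
Let $m$ be a function of the reward table with $m\le\tau_{1s}$ for all $s\le T$. Then
\[
\EE\sum_{t=K+1}^T\big(m-\theta_{A_t}(t)\big)_+\le\sum_{s=1}^T\frac{\EE\, h\big(\sqrt{\rho s}\,(m-\hat\mu_{1s})\big)}{\sqrt{\rho s}}.
\]
\end{lemma}

\begin{lemma}\label{lem:h}
The function $h$ is increasing on $\mathbb R$, and $h(z)\le\sqrt{2\pi}\,(1+z)^2e^{z^2/2}$ for $z\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The first $K$ steps cost $\sum_i\Delta_i$. At each later step, insert $\ell$ and $\theta_{A_t}(t)$ between $\mu_1$ and $\mu_{A_t}$. This gives
\begin{equation}\label{eq:decomp}
R_\mu(T)\le\sum_{i=2}^K\Delta_i+\underbrace{T\,\EE[\mu_1-\ell]}_{I_1}
+\underbrace{\EE\sum_{t=K+1}^T\big(\ell-\theta_{A_t}(t)\big)_+}_{I_2}
+\underbrace{\EE\sum_{t=K+1}^T\big(\theta_{A_t}(t)-\mu_{A_t}\big)}_{I_3}.
\end{equation}

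\noindent\textbf{Bounding term $I_1$:} By Lemma~\ref{lem:level},
\[
I_1\le T\int_0^\infty\min\Big\{1,\frac{16}{nx^2}\Big\}\dd x=\frac{8T}{\sqrt n}=8\sqrt{KT}.
\]

\noindent\textbf{Bounding term $I_2$:} Let $z_s=\sqrt s\,(\ell-\hat\mu_{1s})_+$. Each entry of the minimum in \eqref{eq:level} gives a bound on $z_s$. The first gives $\PP(z_s>y)\le e^{-y^2/2}$ for $y>0$, and the second gives $z_s\le2\sqrt{L_s}$. Therefore
\begin{equation}\label{eq:key}
\EE\, e^{z_s^2/2}=1+\int_0^{2\sqrt{L_s}}ye^{y^2/2}\,\PP(z_s>y)\dd y\le1+2L_s.
\end{equation}
Also $(1+z_s)^2\le(1+2\sqrt{L_s})^2\le3(1+2L_s)$, so Lemma~\ref{lem:h} yields $\EE h(z_s)\le3\sqrt{2\pi}(1+2L_s)^2$. Now apply Lemma~\ref{lem:charge} with $m=\ell$. The argument of $h$ there is at most $z_s$, because $\rho\le1$. Using $L_s\le\log(T/s)$ and bounding a decreasing sum by its integral, we get
\[
I_2\le3\sqrt{\frac{2\pi}{\rho}}\int_0^T\frac{(1+2\log(T/x))^2}{\sqrt x}\dd x
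=3\sqrt{\frac{2\pi T}{\rho}}\int_0^\infty(1+2y)^2e^{-y/2}\dd y\le617\sqrt{\frac T\rho},
\]
since the last integral equals $82$.

\medskip
\noindent\textbf{Bounding term $I_3$:} Let $\delta=1/\sqrt n$. If $A_t=i$ and $T_i(t-1)=s$, then $\theta_i(t)\le\tau_{is}$ gives
\[
\theta_i(t)-\mu_i\le\delta+(\hat\mu_{is}-\mu_i-\delta)_++\sqrt{\alpha L_s/s}.
\]
Each pair $(i,s)$ arises at most once in this way. For each arm $i$,
\begin{align*}
\sum_{s\ge1}\EE(\hat\mu_{is}-\mu_i-\delta)_+&\le\int_\delta^\infty\sum_{s\ge1}e^{-sx^2/2}\dd x\le\int_\delta^\infty\frac{2}{x^2}\dd x=2\sqrt n,\\
\sum_{s\ge1}\sqrt{L_s/s}&\le\int_0^n\sqrt{\frac{\log(n/x)}{x}}\dd x=\sqrt n\int_0^\infty\sqrt y\,e^{-y/2}\dd y=\sqrt{2\pi n}.
\end{align*}
Hence $I_3\le T\delta+K(2+\sqrt{2\pi\alpha})\sqrt n=(3+\sqrt{2\pi\alpha})\sqrt{KT}$. Adding the three bounds in \eqref{eq:decomp} proves the theorem.
\end{proof}

\section{Conclusion and Future Work}
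The regret of MOTS is bounded by the two terms familiar from MOSS, plus one term that pays for sampling. A single comparison, made conditionally on the rewards, shows that this extra term is $O(\sqrt{T/\rho})$ whatever the number of arms. We have kept the assumption $\alpha\ge4$ of the original theorem, and we have not treated the Rayleigh variant MOTS-$\mathcal J$ of \citet{jin2021}. It would be interesting to determine exactly which pairs $(\alpha,\rho)$ make MOTS minimax optimal.

\appendix
\section{Proof of Theorem~\ref{thm:asym}}
\begin{proof}
Fix an arm $i$ with $\Delta_i>0$ and a number $\epsilon\in(0,\Delta_i/3)$, and let $m=\min\{\ell,\mu_1-\epsilon\}$. At a step $t>K$ with $A_t=i$, at least one of the following holds:
\[
\text{(a) }\ \ell<\mu_1-\epsilon,\qquad
\text{(b) }\ \theta_i(t)>\mu_1-2\epsilon,\qquad
\text{(c) }\ m-\theta_{A_t}(t)\ge\epsilon.
\]
We bound the expected number of such steps of each kind. For (a) it is at most $16K/\epsilon^2$, by Lemma~\ref{lem:level}.

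For (b), put $s=T_i(t-1)$ and $s_0=2\log T/(\rho(\Delta_i-3\epsilon)^2)$. By \eqref{eq:theta}, either $s\le s_0$, or $\hat\mu_{is}>\mu_i+\epsilon$, or $Z_i(t)>\sqrt{2\log T}$. Each $s$ occurs at most once, so the expected number of these steps is at most
\[
s_0+\sum_{s\ge1}e^{-s\epsilon^2/2}+T\cdot\frac1T\le s_0+\frac2{\epsilon^2}+1.
\]

For (c), put $U_s=\sqrt s\,(\mu_1-\hat\mu_{1s})_+$ and $y_s=U_s-\epsilon\sqrt s$. By Lemma~\ref{lem:charge} and the monotonicity of $h$, the expected number of steps is at most $(\epsilon\sqrt\rho)^{-1}\sum_{s\ge1}\EE h(\sqrt\rho\,y_s)$. This series does not depend on $T$, and we show that it converges. There is a constant $C=C(\rho,\epsilon)$ such that
\[
h(\sqrt\rho\,y)\le C\exp\big(\epsilon y/2+(y_+)^2/2\big)\qquad\text{for all real }y.
\]
For $y\ge0$ this follows from Lemma~\ref{lem:h}. For $y<0$ it follows from $h(z)\le2\,\EE[-Z\ind\{Z\le z\}]=2\varphi(z)$, which holds for $z\le0$. Since $((y_s)_+)^2\le(U_s-\epsilon)^2$, we obtain
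\[
\EE h(\sqrt\rho\,y_s)\le Ce^{-\epsilon^2(\sqrt s-1)/2}\,\EE f(U_s),\qquad\text{where } f(u)=e^{(u^2-\epsilon u)/2}.
\]
From $f'(u)\le uf(u)$ and $\PP(U_s>u)\le e^{-u^2/2}$ we get $\EE f(U_s)\le1+\int_0^\infty ue^{-\epsilon u/2}\dd u=1+4/\epsilon^2$. So the series converges.

Altogether $\EE T_i(T)\le s_0+O(1)$ as $T\to\infty$. Divide by $\log T$, let $T\to\infty$ and then $\epsilon\to0$, and use $R_\mu(T)=\sum_i\Delta_i\EE T_i(T)$.
\end{proof}

\section{Proofs of the Supporting Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:level}}
\begin{proof}
Let $S_s=s(\mu_1-\hat\mu_{1s})$. If $\mu_1-\ell>x$, then $S_s>sx+2\sqrt{sL_s}$ for some $s$. Choose $u\in\{1,2,4,\ldots\}$ with $u/2<s\le u$. Since $L_s\ge L_u$, we have $S_s>ux/2+\sqrt{2uL_u}$. By \eqref{eq:doob} and a union bound over these values of $u$,
\[
\PP(\mu_1-\ell>x)\le\sum_u e^{-L_u-ux^2/8}\le\frac1n\sum_u ue^{-ux^2/8}
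\le\frac2n\sum_u\int_{u/2}^ue^{-vx^2/8}\dd v\le\frac{16}{nx^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:charge}}
\begin{proof}
Let $\EE_t$ denote expectation given the entire reward table and everything that happened before step $t$. Under this conditioning, $m$, $s=T_1(t-1)$ and $z=\sqrt{\rho s}\,(m-\hat\mu_{1s})$ are constants. Moreover, $Z_1(t)$ is standard normal and independent of the event $B=\{\max_{i\ne1}\theta_i(t)<m\}$.

Since $m\le\tau_{1s}$, clipping does not change the shortfall of arm 1 below $m$. That is, $(m-\theta_1(t))_+=(z-Z_1(t))_+/\sqrt{\rho s}$. The winning sample is at least $\theta_1(t)$, and it can be below $m$ only on $B$. On the other hand, arm 1 wins if $B$ occurs and $\theta_1(t)\ge m$. Thus
\[
\big(m-\theta_{A_t}(t)\big)_+\le\ind_B\,\frac{(z-Z_1(t))_+}{\sqrt{\rho s}}
\qquad\text{and}\qquad
\ind_B\,\ind\{Z_1(t)\ge z\}\le\ind\{A_t=1\}.
\]
Applying $\EE_t$ to both inequalities gives
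\[
\EE_t\big(m-\theta_{A_t}(t)\big)_+\le\EE_t[\ind_B]\,\PP(Z\ge z)\,\frac{h(z)}{\sqrt{\rho s}}
\le\EE_t\bigg[\ind\{A_t=1\}\frac{h(z)}{\sqrt{\rho s}}\bigg].
\]
Take expectations and sum over $t$. Each value of $s$ occurs at most once among the steps with $A_t=1$, and $h\ge0$, so the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:h}}
\begin{proof}
The numerator of $h$ increases and its denominator decreases. For $z\ge0$ the numerator is at most $z+\EE|Z|\le1+z$. The denominator is at least $\varphi(z)/(1+z)$, as we see by integrating over $y\ge z$ the inequality
\[
-\frac{\mathrm d}{\mathrm dy}\,\frac{\varphi(y)}{1+y}=\frac{1+y+y^2}{(1+y)^2}\,\varphi(y)\le\varphi(y).\qedhere
\]
\end{proof}

\end{document}
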